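\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\def\la{\langle}
\def\ra{\rangle}
\def\Z{\mathcal Z}
\def\R{\mathbb R}
\def\E{\mathbb E}

\title{Communication under Similarity in Arbitrary Geometry:\\
Variational Inequalities Are Exponentially Harder\\ than Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed variational inequalities whose local operators are $\mu$-strongly monotone and $\delta$-similar in an arbitrary norm. In the Euclidean norm, $\mathcal O(\kappa\log(1/\varepsilon))$ communication rounds suffice, where $\kappa=\delta/\mu$. We show that over all norms the dependence on $\kappa$ is exponential. For methods in which the server aggregates operator values, including Bregman proximal methods with any distance generating function, constant relative accuracy takes $2^{\Theta(\kappa)}$ rounds in the worst case. Arbitrary randomized protocols need $2^{\Omega(\kappa^{2/3})}$ rounds, even with two nodes, unlimited local computation and messages of superpolynomial length. In contrast, saddle point problems and convex minimization keep their Euclidean rates $\kappa\log(1/\varepsilon)$ and $\sqrt\kappa\log(1/\varepsilon)$ in every norm. These rates are attained by a method that is given neither the norm nor any constant. The lower bounds rest on an explicit strongly monotone operator on a binary tree that is exponentially flatter than the gradient of any strongly convex function.
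\end{abstract}

\section{Introduction}

Monotone variational inequalities (VIs) are the usual common language for convex minimization, saddle point problems (SPPs) and equilibria of games. We consider the problem
\begin{equation}\label{eq:VI}
\text{Find } z^*\in\Z:\quad \la F(z^*),z-z^*\ra+g(z)-g(z^*)\ge0\quad\forall z\in\Z,
\qquad F=\frac1m\sum_{i=1}^mF_i .
\end{equation}
Here $\Z\subseteq\R^d$ is closed and convex, and $g:\Z\to\R$ is convex and lower semicontinuous. Node $i$ holds a $\mu$-strongly monotone operator $F_i$, and node $1$ is the server. The cost of a method is its number of communication rounds.

\subsection{Similarity}

The operators are $\delta$-similar if every difference $F_i-F$ is $\delta$-Lipschitz. When the nodes hold samples from one distribution, $\delta$ can be far below the Lipschitz constant $L$ of the operators. The guiding principle of the area is that $\delta$ can replace $L$ in the communication complexity. In the Euclidean norm this principle is a theorem. Two special cases are the most studied.

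\paragraph{Convex minimization.} Here $F_i=\nabla f_i$, and \eqref{eq:VI} asks to minimize $f+g$, where $f=\frac1m\sum_if_i$. The Euclidean complexity is of order $\sqrt{\delta/\mu}\,\log(1/\varepsilon)$.

\paragraph{SPPs.} Here $\Z=\mathcal X\times\mathcal Y$ and $F_i=(\nabla_xf_i,-\nabla_yf_i)$. The Euclidean complexity is of order $(\delta/\mu)\log(1/\varepsilon)$, the same as for general VIs.

\medskip
The ratio $\delta/\mu$ depends heavily on the norm. For this reason \citet{paus} proposed a Bregman proximal method, \textsc{PAUS}, intended for arbitrary problem geometry. Its rate $(\delta/\mu)\log(1/\varepsilon)$ assumes strong monotonicity \emph{relative to a given distance generating function} (DGF). Under ordinary strong monotonicity in the norm, the usual restart argument loses a factor equal to the range of the DGF on the unit ball. This factor is of order $\log d$ for $\ell_1$, but at least $d/2$ for $\ell_\infty$. We ask:
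\begin{quote}
\emph{Does similarity alone control the communication complexity in every geometry, and at what rate?}
\end{quote}

One may expect a polynomial answer, because the answer is polynomial in terms of $L$. Indeed, suppose that the operators are $L$-Lipschitz. The symmetric part of the Jacobian of $F_1$ at a point of differentiability defines a Euclidean norm in which $F$ has condition number at most $(L/\mu)^2$. So $(L/\mu)^2$ rounds suffice in every norm, up to a logarithm. We will see that no polynomial bound survives when $L$ is replaced by $\delta$.

\subsection{Related works}

The basic methods for monotone VIs are Extra Gradient \citep{korp}, Mirror Prox \citep{nem} and dual extrapolation \citep{nes}. The effect of geometry on oracle complexity is studied, for example, by \citet{gn} and \citet{log}.

\paragraph{Euclidean methods exploiting similarity.} This line starts with \textsc{DANE} \citep{dane}. Lower bounds for methods obeying a span condition are due to \citet{as} for minimization and to \citet{bsrg} for SPPs. \citet{kov} attain both bounds. \citet{sdane} adapt to an unknown $\delta$ by line search.

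\paragraph{Non-Euclidean methods exploiting similarity.} \citet{spag} use the regularized loss of the server as a mirror map. Their accelerated rate is asymptotic for non-quadratic losses. Besides \textsc{PAUS}, the closest work is \textsc{TIGER} \citep{tiger}, an accelerated Bregman method for minimization. It needs strong convexity relative to a given DGF and a cocoercivity condition, and its rate involves a geometry-adjusted constant in place of $\delta$. We know of no earlier lower bound under similarity that is superpolynomial in $\delta/\mu$.

\subsection{Contribution}

Put $\kappa=\max\{1,\delta/\mu\}$. Table~\ref{tab} summarizes our results.
\begin{itemize}
\item \textbf{The complexity of VIs is exponential.} For server-based methods, a class that contains \textsc{PAUS} with every DGF, the worst case over all norms is $2^{\Theta(\kappa)}$ rounds. We prove both the upper and the lower bound.
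\item \textbf{No protocol avoids this.} Arbitrary randomized protocols need $2^{\Omega(\kappa^{2/3})}$ rounds. In the hard problems $\kappa$ is polylogarithmic in $d$, while the required number of rounds is a fixed positive power of both $d$ and $L/\mu$.
\item \textbf{For SPPs and minimization, geometry is free.} One parameter-free method attains the Euclidean rates in all norms simultaneously, with no DGF and no dimension factor.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Problem & Euclidean norm & Any norm: upper bound & Worst norm: lower bound\\
\midrule
Minimization & $\sqrt\kappa$ & $\mathcal O(\sqrt\kappa)$ & $\Omega(\sqrt\kappa)^\dagger$\\
SPPs & $\kappa$ & $\mathcal O(\kappa)$ & $\Omega(\kappa)^\dagger$\\
VIs, server-based methods & $\kappa$ & $2^{\mathcal O(\kappa)}$ & $2^{\Omega(\kappa)}$\\
VIs, all protocols & $\mathcal O(\kappa)$ & $2^{\mathcal O(\kappa)}$ & $2^{\Omega(\kappa^{2/3})}$\\
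\bottomrule
\end{tabular}
\caption{Rounds needed to reduce the error by a constant factor. Entries marked $\dagger$ are the known Euclidean bounds under a span condition. The other entries of the last two columns are proved here.}
\label{tab}
\end{table}

\paragraph{Paper organization.} Section~\ref{sec:prel} fixes the assumptions and the models of communication. Section~\ref{sec:vi} treats general VIs, and Section~\ref{sec:spp} treats SPPs and minimization. The proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prel}

\paragraph{Notation.} We write $\|\cdot\|$ for an arbitrary norm on $\R^d$, $\|\cdot\|_*$ for its dual, and $|\cdot|$ for the Euclidean norm. Lipschitz constants of operators are taken from $\|\cdot\|$ to $\|\cdot\|_*$. The letter $C$ denotes absolute constants that may change from line to line.

\begin{definition}
A function $\phi:\Z\to\R$ is $\mu$-strongly convex if for all $u,v\in\Z$ and $\theta\in[0,1]$
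\[
\phi(\theta u+(1-\theta)v)\le\theta\phi(u)+(1-\theta)\phi(v)-\tfrac\mu2\theta(1-\theta)\|u-v\|^2 .
\]
\end{definition}
If $v$ minimizes such a function, then $\phi(z)\ge\phi(v)+\frac\mu2\|z-v\|^2$ on $\Z$. We also use a standard fact \citep{bc}: a problem of the form \eqref{eq:VI} with a continuous monotone operator has a unique solution if the operator is strongly monotone or the convex term is strongly convex.

\begin{assumption}[Strong monotonicity]\label{ass:mon}
Every $F_i$ is continuous, and $\la F_i(u)-F_i(v),u-v\ra\ge\mu\|u-v\|^2$ for all $u,v\in\Z$, where $\mu>0$.
\end{assumption}

\begin{assumption}[$\delta$-similarity]\label{ass:sim}
For all $i$ and all $u,v\in\Z$, we have $\|(F_i-F)(u)-(F_i-F)(v)\|_*\le\delta\|u-v\|$.
\end{assumption}

All nodes know $\Z$ and $g$. In the lower bounds they also know the norm, $\mu$ and $\delta$. Local computation is free.

\begin{definition}[Server-based method]
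In each round the server broadcasts points of $\Z$ and receives the values of all $F_i$ at these points. Between rounds it performs any randomized computation, with full knowledge of $F_1$.
\end{definition}

\begin{definition}[Protocol]
Let $m=2$. In each round the server sends a binary message of a fixed length, and node $2$ replies with a message of the same length. A message is any function of the sender's operator, the earlier messages and shared random bits. The server produces the output.
\end{definition}

As is customary, our upper bounds exchange exact vectors, $\mathcal O(1)$ of them per message. The lower bound for protocols allows $2^{d^{\Omega(1)}}$ bits per message, which covers polynomially many vectors at any polynomial bit length.

\section{Strongly monotone VIs}\label{sec:vi}

\subsection{A geometry-free algorithm}

We first show that the complexity is bounded in terms of $\kappa$ alone. Let $G=F-F_1$, $J=\lceil8\kappa\rceil$ and $F^{(j)}=F_1+\frac jJG$. For $p\in\R^d$, let $S_j(p)$ be the solution of \eqref{eq:VI} with the operator $F^{(j)}+p$. The server computes $S_0(p)$ on its own, and $z^*=S_J(0)$. Algorithm~\ref{alg:cont} is a warm-started form of the classical continuation in a parameter; compare \citet{gap}.

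\begin{algorithm}[ht]
\caption{Continuation from the operator of the server}\label{alg:cont}
\begin{algorithmic}[1]
\Procedure{Halve}{$j,p,z$}
\State \textbf{if} $j=0$ \textbf{then return} $S_0(p)$
\For{two repetitions}
\State Collect $F(z)$ on the server and form $G(z)$
\State $z\gets\textsc{Halve}(j-1,\ p+G(z)/J,\ z)$
\EndFor
\State \textbf{return} $z$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{ass:mon} and~\ref{ass:sim} hold in some norm. For every $z\in\Z$, the call $\textsc{Halve}(J,0,z)$ uses fewer than $2^{8\kappa+2}$ rounds and returns $z'$ with $\|z'-z^*\|\le\frac12\|z-z^*\|$.
\end{theorem}
The proof is in Appendix~\ref{app:upper}. The recursion looks wasteful, but its exponential cost turns out to be necessary.

\subsection{Lower bounds}

Consider the binary tree whose vertices are the binary strings of length at most $n$. We write $c\preceq\omega$ if $c$ is a prefix of $\omega$. In sums, $\omega$ ranges over the leaves, $v$ over the non-leaves, and $c$ over the vertices other than the root. The sibling of $c$ is $\bar c$. For a vector $h$ indexed by the leaves and any vertex $a$, put $h_a=\sum_{\omega\succeq a}h_\omega$. Let $\Delta$ be the set of strictly positive probability vectors on the leaves, and let $H$ be the space of vectors with zero sum. For $x\in\Delta$ define
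\begin{equation}\label{eq:P}
P(x)_\omega=\sum_{c\preceq\omega}x_{\bar c}\ln\frac{x_c}{x_{\bar c}}+\frac1n\ln x_\omega .
\end{equation}

\begin{lemma}\label{lem:tree}
For every $x\in\Delta$, every probability vector $y$ and every $h\in H$,
\begin{align}
\la P(x),y-x\ra&\le\rho:=\ln(2n+2),\label{eq:range}\\
Q_x(h):=\la\nabla P(x)h,h\ra&=\sum_c\frac{x_{\bar c}}{x_c}h_c^2+\sum_\omega h_\omega^2+\frac1n\sum_\omega\frac{h_\omega^2}{x_\omega}.\label{eq:form}
\end{align}
\end{lemma}
The proof is in Appendix~\ref{app:tree}. Lemma~\ref{lem:est} below gives $Q_x(h)\ge\max_ch_c^2$. Thus $P$ is $1$-strongly monotone in the norm $\max_c|h_c|$, while $\rho$ is only logarithmic in the depth.

No gradient can do this. Trees are the classical obstruction to strong convexity \citep{pis}, and the argument is short. Let $P=\nabla w$, let $y^a$ be the uniform distribution on the leaves below a vertex $a$, and let $\bar y$ be uniform on all leaves. The point $(\bar y+y^v)/2$ is the midpoint of the corresponding points for the two children of $v$. So $w$ gains at least $1/32$ per level along some branch. On the other hand, \eqref{eq:range} bounds the total gain by $\rho\ln2$. A gradient therefore needs $\rho=\Omega(n)$.

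We exploit this gap as follows. Each node holds a skew-symmetric game that pushes probability mass along hidden pointers in the tree. Adding $P/(8\rho)$ makes the problem strongly monotone, yet leaves the solution close to the leaf that the pointers lead to. All nodes share this term, so it contributes nothing to $\delta$. Finally, we transfer the problem to dimension $n^{\mathcal O(1)}$, where a vector is far too short to carry the pointers.

\begin{theorem}\label{th:lower}
For every sufficiently large integer $k$ there are a dimension $d\le k^C$, a norm on $\R^d$, a polytope $\Z$ of diameter at most $3$, and two distributions over problems \eqref{eq:VI} on $\Z$ with $m=2$ and $g=0$, with the following properties. All problems satisfy Assumptions~\ref{ass:mon} and~\ref{ass:sim}, and their operators are $L$-Lipschitz with $L/\mu\le k^C$.
\begin{enumerate}
\item[(a)] For the first distribution, $\kappa\le C\ln k$. Every server-based method with at most $k-1$ rounds and at most $2^{k/2}$ points per round returns $\hat z$ with $\|\hat z-z^*\|>1/8$ with probability at least $0.9$.
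\item[(b)] For the second distribution, $\kappa\le C\ln^{3/2}k$. The same conclusion holds for every protocol with at most $k/2-1$ rounds and at most $2^{k/2}$ bits per message.
\end{enumerate}
\end{theorem}
The proof occupies Appendices~\ref{app:est}--\ref{app:lower}. Given $\kappa$, take the largest $k$ allowed in (a) or in (b). Together with five applications of Theorem~\ref{th:upper}, this gives our main conclusion.

\begin{corollary}\label{cor:main}
Consider the task of finding, with probability at least $1/2$, a point within $\operatorname{diam}(\Z)/24$ of $z^*$. In the worst case over all dimensions, norms and problems satisfying Assumptions~\ref{ass:mon} and~\ref{ass:sim}, as $\kappa\to\infty$:
\begin{itemize}
\item the optimal number of rounds of server-based methods with $\operatorname{poly}(d)$ points per round is $2^{\Theta(\kappa)}$;
\item protocols with $\operatorname{poly}(d)$ bits per message need $2^{\Omega(\kappa^{2/3})}$ rounds.
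\end{itemize}
\end{corollary}
This does not contradict the linear rate of \citet{paus}. It shows that their relative strong monotonicity cannot be weakened to strong monotonicity in the norm, whatever DGF or algorithm is used.

\section{SPPs and convex minimization}\label{sec:spp}

For these problems the local losses supply the missing convex functions. Define
\[
D_i(z,p)=\begin{cases}
f_i(z)-f_i(p)-\la F_i(p),z-p\ra&\text{for minimization},\\
f_i(z_x,p_y)-f_i(p_x,z_y)-\la F_i(p),z-p\ra&\text{for SPPs},
\end{cases}
\qquad D=\frac1m\sum_{i=1}^mD_i .
\]
Each $D_i(\cdot,p)$ is strongly convex in every norm for which Assumption~\ref{ass:mon} holds, so it can serve as a DGF. The divergence of a fixed node may exceed $D$ by a factor of order $\kappa$. The divergence of a \emph{random} node equals $D$ on average. Algorithm~\ref{alg:rot} therefore gives the role of the server to a new random leader in each epoch.

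\begin{algorithm}[ht]
\caption{Rotating leader}\label{alg:rot}
\begin{algorithmic}[1]
\Require starting point $z^0\in\Z$, number of epochs $S$
\State $\lambda\gets1$; every node $i$ sets $w_i\gets D_i(\cdot,z^0)$
\For{$s=1,\dots,S$}
\State Draw a leader $j$ uniformly from $\{1,\dots,m\}$; set $\psi\gets w_j$, $A\gets0$, $p\gets z^0$
\While{$A<2$}
\State For SPPs, put $a=1/\lambda$ and $T(z)=z$
\State For minimization, take $a>0$ with $\lambda a^2=A+a$ and put $T(z)=(Ap+az)/(A+a)$
\State The leader computes $v=\arg\min_\Z\psi$ and collects $F(T(v))$
\State The leader finds $u\in\Z$ such that for all $z\in\Z$\label{line:sub}
\Statex \hspace{1.6cm}$a\la F_j(T(u))+(F-F_j)(T(v)),z-u\ra+a(g(z)-g(u))+\psi(z)-\psi(u)\ge0$
\State The leader collects $F(T(u))$ and forms
\Statex \hspace{1.6cm}$\psi^+(z)=\psi(z)+a\left[\la F(T(u)),z-u\ra+g(z)-g(u)\right]$
\If{$\min_\Z\psi^+\ge\min_\Z\psi$}
\State Accept: $p\gets T(u)$, $\psi\gets\psi^+$, $A\gets A+a$; all nodes record $(a,p)$
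\Else
\State $\lambda\gets2\lambda$
\EndIf
\EndWhile
\State From the records $(a_t,p_t)$ of this epoch, set $w_i\gets\frac1A\sum_ta_tD_i(\cdot,p_t)$ and $z^s\gets\frac1A\sum_ta_tp_t$
\EndFor
\State \textbf{return} $z^S$
\end{algorithmic}
\end{algorithm}

One pass of the inner loop takes $\mathcal O(1)$ rounds, since the leader communicates through the server. The functions $w_i$ and $\psi$ are never transmitted. Line~\ref{line:sub} is the \textsc{PAUS} subproblem, written in the dual form of \citet{nes}. Acceleration through the contraction $T$ follows \citet{cut} and \citet{dn}. Using a part of the objective as the prox function appears in \citet{spag} and \citet{dg}. What we add is the rotation of the leader together with the renewal of the $w_i$.

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{ass:mon} and~\ref{ass:sim}, every step with $\lambda\ge2\kappa$ is accepted.
\end{lemma}

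\begin{theorem}\label{th:rot}
Let \eqref{eq:VI} be an SPP or a minimization problem. For every norm in which Assumptions~\ref{ass:mon} and~\ref{ass:sim} hold, the output of Algorithm~\ref{alg:rot} satisfies
\[
\E\|z^S-z^*\|^2\le\frac{4D(z^*,z^0)}{\mu}\,2^{-S}.
\]
The number of rounds is $\mathcal O(\kappa S)$ for SPPs and $\mathcal O(\sqrt\kappa\,S)$ for minimization.
\end{theorem}
Both statements are proved in Appendix~\ref{app:rot}. The algorithm never refers to a norm, so it automatically runs at the rate of the best one.

For $L$-Lipschitz operators, $D(z^*,z^0)\le L\|z^0-z^*\|^2$. Hence an SPP with the parameters of Theorem~\ref{th:lower}(b) is solved to constant accuracy in $\mathcal O(\ln^{5/2}k)$ rounds. A VI with the same parameters may need about $k/2$ rounds.

\section{Conclusion}

Similarity controls the communication complexity in every geometry, but the rate depends sharply on the type of problem. It is $\sqrt\kappa$ for minimization, $\kappa$ for SPPs, and exponential for general VIs. Three questions remain open. For unrestricted protocols, the exponent lies between $\kappa^{2/3}$ and $\kappa$. Our hard norm is built for the purpose, and we do not determine the complexity of VIs in $\ell_\infty$. Finally, the upper bounds assume exact local solutions, whose cost we have not studied.

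\appendix

\section{Appendix with proofs}\label{app}

\subsection{Proof of Theorem \ref{th:upper}}\label{app:upper}

Each $F^{(j)}$ is a convex combination of $F_1$ and $F$, so it is $\mu$-strongly monotone. Adding the inequalities that define $S_j(p)$ and $S_j(p')$ gives
\[
\|S_j(p)-S_j(p')\|\le\|p-p'\|_*/\mu .
\]
We show by induction on $j$ that $\textsc{Halve}(j,p,\cdot)$ at least halves the distance to $s=S_j(p)$. This is clear for $j=0$. For $j\ge1$, uniqueness of solutions gives $s=S_{j-1}(p+G(s)/J)$. Hence the point $\tilde s=S_{j-1}(p+G(z)/J)$ satisfies
\[
\|\tilde s-s\|\le\frac{\delta}{\mu J}\|z-s\|\le\frac18\|z-s\| .
\]
By the induction hypothesis, one repetition returns $z^+$ with
\[
\|z^+-s\|\le\tfrac12\|z-\tilde s\|+\|\tilde s-s\|\le\left(\tfrac12\cdot\tfrac98+\tfrac18\right)\|z-s\|=\tfrac{11}{16}\|z-s\|.
\]
Since $(11/16)^2<1/2$, two repetitions suffice. The number of rounds satisfies $N_0=0$ and $N_j=2(1+N_{j-1})$. Thus $N_J=2^{J+1}-2<2^{8\kappa+2}$. \hfill$\square$

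\subsection{Proof of Lemma \ref{lem:tree}}\label{app:tree}

Let $P_0$ be the first term in \eqref{eq:P}. For every vector $h$,
\begin{equation}\label{eq:P0}
\la P_0(x),h\ra=\sum_v(h_{v0}x_{v1}-h_{v1}x_{v0})\ln\frac{x_{v0}}{x_{v1}} .
\end{equation}
In particular, $\la P_0(x),x\ra=0$. For a leaf $\omega$, the $n$ numbers $x_{\bar c}$ with $c\preceq\omega$, together with $x_\omega$, form a probability vector. Its entropy is at most $\ln(n+1)$, so
\[
P_0(x)_\omega\le\sum_{c\preceq\omega}x_{\bar c}\ln\frac1{x_{\bar c}}\le\ln(n+1).
\]
Moreover, $\frac1n\sum_\omega(y_\omega-x_\omega)\ln x_\omega\le\frac1n\sum_\omega x_\omega\ln(1/x_\omega)\le\ln2$. This proves \eqref{eq:range}.

The factor in front of the logarithm in \eqref{eq:P0} does not change when $x$ moves in the direction $h$. Therefore
\[
\la\nabla P_0(x)h,h\ra=\sum_v(h_{v0}x_{v1}-h_{v1}x_{v0})\Big(\frac{h_{v0}}{x_{v0}}-\frac{h_{v1}}{x_{v1}}\Big)=\sum_c\frac{x_{\bar c}}{x_c}h_c^2-2\sum_vh_{v0}h_{v1}.
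\]
We have $-2h_{v0}h_{v1}=h_{v0}^2+h_{v1}^2-h_v^2$. For $h\in H$ these terms telescope to $\sum_\omega h_\omega^2$. Adding the derivative of $\frac1n\ln x_\omega$ gives \eqref{eq:form}. \hfill$\square$

\subsection{Estimates on the tree}\label{app:est}

For $h\in H$ put $q(h)=\inf_{x\in\Delta}\sqrt{Q_x(h)}$. This function is absolutely homogeneous. Let $e_\omega$ be the unit vector of a leaf. Letting $x$ tend to $(e_\omega+e_{\omega'})/2$ in \eqref{eq:form}, we get
\begin{equation}\label{eq:diam}
q(e_\omega-e_{\omega'})^2\le2+2+4/n\le9 .
\end{equation}
The Cauchy--Schwarz inequality gives $h_c^2/x_c\le\sum_{\omega\succeq c}h_\omega^2/x_\omega$. Summing over the $n$ levels yields
\begin{equation}\label{eq:low}
Q_x(h)\ge\sum_c\frac{x_{\bar c}+n^{-2}}{x_c}\,h_c^2 .
\end{equation}
A \emph{branch} is a path from the root to a leaf. When a branch is fixed, $h_j$ denotes the value of $h$ at its vertex of depth $j$, and $\dot h_j=h_{j+1}-h_j$.

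\begin{lemma}\label{lem:est}
Let $n\ge3$, and let $h,h'\in H$ satisfy $q(h)\le1$ and $q(h')\le1$.
\begin{enumerate}
\item[(i)] We have $\|h\|_1\le\sqrt n$ and $|h_c|\le1$ for all $c$. If nonnegative weights $\theta_a$ on the vertices sum to at most $\Theta$ along every branch, then $\sum_a\theta_ah_a^2\le\Theta$.
\item[(ii)] Along every branch and for every $N\le n$, we have $\big|\sum_{j<N}h_j\dot h'_j\big|\le5$.
\item[(iii)] We have $\sum_c|h_c||h'_{\bar c}|\le12\sqrt{\ln n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling and passing to the limit, we may assume that $Q_x(h)\le1$ and $Q_{x'}(h')\le1$ for some $x,x'\in\Delta$. The AM--GM inequality in \eqref{eq:form} gives
\begin{equation}\label{eq:gamma}
2\sum_v|h_{v0}h_{v1}|\le1 .
\end{equation}

\textbf{Part (i).} First, $\|h\|_1^2\le\sum_\omega h_\omega^2/x_\omega\le n$. Next, let $\mathcal I$ be an antichain, that is, a set of vertices none of which is a prefix of another. Sum the identity $h_{v0}^2+h_{v1}^2-h_v^2=-2h_{v0}h_{v1}$ over the set of proper prefixes $v$ of elements of $\mathcal I$. The left side telescopes to at least $\sum_{a\in\mathcal I}h_a^2$, because $h$ vanishes at the root. By \eqref{eq:gamma}, $\sum_{a\in\mathcal I}h_a^2\le1$. In particular, $|h_c|\le1$. For each $t\in[0,\Theta)$ the set
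\[
\Big\{a:\ \sum_{b\prec a}\theta_b\le t<\sum_{b\preceq a}\theta_b\Big\}
\]
is an antichain. Integrating over $t$ gives the weighted bound.

\textbf{Part (ii).} The value of $h$ at the sibling of the branch vertex of depth $j+1$ is $-\dot h_j$. So \eqref{eq:gamma} gives $\sum_j|h_{j+1}\dot h_j|\le\frac12$. Since $h_0=0$,
\[
\sum_{j<N}\dot h_j^2=2\sum_{j<N}h_{j+1}\dot h_j-h_N^2\le1 .
\]
Let $(a,b)$ run along the polygonal line in $\R^2$ through the points $(h_j,h_j')$, $0\le j\le N$. Then
\[
\int|a|\,|da|\le\sum_{j<N}\big(|h_{j+1}|+\tfrac12|\dot h_j|\big)|\dot h_j|\le1,
\]
and likewise $\int|b|\,|db|\le1$. The function $\Phi(a,b)=a^3b/(a^2+b^2)$, with $\Phi(0,0)=0$, is continuously differentiable. It satisfies $|\Phi|\le|ab|$ and
\[
|\partial_a\Phi|=\frac{a^2|b|(a^2+3b^2)}{(a^2+b^2)^2}\le\tfrac32|a|,\qquad |a-\partial_b\Phi|\le\tfrac32|b| .
\]
The second bound follows from the first and the identity $ab-\Phi(a,b)=\Phi(b,a)$. Now
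\[
a\,db=d\Phi-\partial_a\Phi\,da+(a-\partial_b\Phi)\,db ,
\]
so $|\int a\,db|\le1+\frac32+\frac32=4$. Finally, $\int a\,db=\sum_{j<N}h_j\dot h_j'+\frac12\sum_{j<N}\dot h_j\dot h'_j$, and the last term is at most $\frac12$ in absolute value.

\textbf{Part (iii).} For each $v$, let $l$ be a child of $v$ with $x_l\le x_{\bar l}$. Put
\[
b_v=|h_l|,\qquad \theta_v=\frac{x_l}{x_{\bar l}+n^{-2}}\le1 .
\]
Define $b_v'$ in the same way from $h'$ and $x'$. By \eqref{eq:low}, $\sum_vb_v^2/\theta_v\le1$. For either child $c$ of $v$ we have $x_l\le x_v-x_c$, and $x_{\bar l}\ge x_v/2$. Hence
\[
\theta_v\le\frac{2(x_v-x_c)}{x_v+2n^{-2}}\le2\ln\frac{x_v+2n^{-2}}{x_c+2n^{-2}} .
\]
So the $\theta_v$ sum to at most $2\ln(1+n^2/2)\le4\ln n$ along every branch. By Cauchy--Schwarz and part (i) for $h'$, we get $\sum_vb_v|h_v'|\le2\sqrt{\ln n}$. By symmetry, $\sum_vb'_v|h_v|\le2\sqrt{\ln n}$. Also $\sum_vb_vb_v'\le1$. Since $|h_{v0}|+|h_{v1}|\le|h_v|+2b_v$,
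\[
\sum_c|h_ch_c'|+\sum_c|h_ch'_{\bar c}|=\sum_v(|h_{v0}|+|h_{v1}|)(|h'_{v0}|+|h'_{v1}|)\le\sum_v|h_vh_v'|+8\sqrt{\ln n}+4 .
\]
The root contributes zero, so $\sum_v|h_vh'_v|\le\sum_c|h_ch_c'|$. The claim follows.
\end{proof}

\subsection{The hard problems}\label{app:hard}

Let $n$ be sufficiently large, and put
\[
\tau=n^{-3},\qquad\eta=n^{-12},\qquad\nu=\eta^2/\rho,\qquad d=4n^{27}.
\]

\paragraph{Step 1. The space.} Choose Euclidean unit vectors $\xi_c\in\R^d$ with $|\la\xi_c,\xi_{c'}\ra|\le\eta/n$ for $c\ne c'$. Random normalized sign vectors work: by Hoeffding's inequality a given pair fails with probability at most $2e^{-2n}$, and there are fewer than $2^{2n+1}$ pairs. Put
\[
Yh=\sum_ch_c\xi_c,\qquad z[c]=\la\xi_c,z\ra\quad\text{for }z\in\R^d .
\]
Since $\sum_c|h_c|\le n\|h\|_1$, every vector $h$ satisfies
\begin{equation}\label{eq:Y}
|(Yh)[c]-h_c|\le\eta\|h\|_1 .
\end{equation}
Let $\|\cdot\|$ be the norm whose unit ball is the closed convex hull of
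\[
\mathcal A=\{Yh+r:\ h\in H,\ r\in\R^d,\ q(h)^2+|r|^2/\nu\le1\}.
\]
For $t=Yh+r\in\mathcal A$, Lemma~\ref{lem:est}(i) and \eqref{eq:Y} give
\begin{equation}\label{eq:atom}
|h_c|\le1,\qquad|t[c]-h_c|\le2\eta\sqrt n .
\end{equation}
Consequently, all $t\in\R^d$ satisfy
\begin{equation}\label{eq:norms}
|t[c]|\le2\|t\|,\qquad \sqrt\nu\,\|t\|\le|t|\le2n^{3/2}\|t\| .
\end{equation}
Let $\Delta_\tau\subset\Delta$ consist of the vectors $(1-\tau)y+\tau\bar y$, where $y$ is a probability vector and $\bar y$ is uniform. Put $\Z=Y\Delta_\tau$. By \eqref{eq:diam} and convexity, the diameter of $\Z$ is at most $3$.

\paragraph{Step 2. The shared operator.} For $s\in\R^d$, let $x(s)\in\Delta_\tau$ be the solution of
\begin{equation}\label{eq:xs}
\la s,Y(y-x)\ra\le\la P(x),y-x\ra\qquad\forall y\in\Delta_\tau .
\end{equation}
By \eqref{eq:form}, $P$ is strongly monotone on $\Delta_\tau$. So $x(s)$ is unique and continuous in $s$, and for $x=x(s)$, $x'=x(s')$,
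\begin{equation}\label{eq:xsmon}
\la s-s',Y(x-x')\ra\ge\la P(x)-P(x'),x-x'\ra\ge0 .
\end{equation}
The map $s\mapsto Yx(s)+\nu s$ is therefore continuous and $\nu$-strongly monotone in the Euclidean norm. It is a bijection of $\R^d$. Let $R$ be its inverse, which is $1/\nu$-Lipschitz in the Euclidean norm.

For $z\in\Z$ put $s=R(z)$, and call $x=x(s)$ the \emph{lift} of $z$. Thus $z=Yx+\nu s$. For every $y\in\Delta_\tau$, \eqref{eq:xs} and \eqref{eq:range} give
\begin{equation}\label{eq:Rrange}
\la R(z),Yy-z\ra=\la s,Y(y-x)\ra-\nu|s|^2\le\rho-\nu|s|^2 .
\end{equation}
Choosing $y$ with $Yy=z$ shows that $|\nu s|\le\sqrt{\nu\rho}=\eta$. With \eqref{eq:Y}, this gives
\begin{equation}\label{eq:lift}
|z[c]-x_c|\le2\eta\quad\text{for all }c .
\end{equation}
Let $z,z'\in\Z$ have lifts $x,x'$. Put $h=x-x'$, $r=\nu(R(z)-R(z'))$ and $x^\theta=x'+\theta h$. Then $z-z'=Yh+r$, and by \eqref{eq:xsmon},
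\begin{equation}\label{eq:Rmon}
\mathcal E(z,z'):=\la R(z)-R(z'),z-z'\ra\ge\int_0^1Q_{x^\theta}(h)\,d\theta+\frac{|r|^2}\nu\ge q(h)^2+\frac{|r|^2}{\nu}\ge\|z-z'\|^2 .
\end{equation}

\paragraph{Step 3. The private operators.} Fix a smooth nondecreasing function $\chi_0$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\chi(a)=\chi_0(a/\tau)$. A \emph{marking} is a set $\sigma$ of non-root vertices that contains no two siblings. Define
\[
B_\sigma(z)=\sum_{c\in\sigma}\chi\big(z[c]+z[\bar c]\big)\big(z[c]\,\xi_{\bar c}-z[\bar c]\,\xi_c\big).
\]
The cutoff hides the marks in subtrees of small mass. Flat regions serve the same purpose in \citet{ws}. Note that $\la B_\sigma(z),z\ra=0$.

\begin{lemma}\label{lem:B}
For every marking $\sigma$ the following hold on $\Z$.
\begin{enumerate}
\item[(i)] $\la B_\sigma(z)-B_\sigma(z'),z-z'\ra\ge-\frac Cn\,\mathcal E(z,z')$.
\item[(ii)] $B_\sigma$ is $C\sqrt{\ln n}$-Lipschitz.
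\item[(iii)] If $\sigma$ is the set of nonempty prefixes of one leaf, then $B_\sigma$ is $C$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
For arrays $x,h,h'$ indexed by the non-root vertices, put
\[
M(x;h,h')=\sum_{c\in\sigma}\Big[\chi(x_c+x_{\bar c})(h_ch'_{\bar c}-h_{\bar c}h'_c)+\chi'(x_c+x_{\bar c})(h_c+h_{\bar c})(x_ch'_{\bar c}-x_{\bar c}h'_c)\Big].
\]
Then $\la\nabla B_\sigma(z)t,t'\ra=M(z[\cdot];t[\cdot],t'[\cdot])$.

Let $z$ and $x\in\Delta$ satisfy \eqref{eq:lift}. Let $t=Yh+r$ and $t'=Yh'+r'$ be elements of $\mathcal A$. If $x_c+x_{\bar c}\le\tau/2$, the summand of $c$ vanishes both for $x$ and for $z[\cdot]$. At most $2n/\tau$ summands remain. Each is a function of six numbers in $[-2,2]$ whose first derivatives are at most $C\tau^{-2}$. By \eqref{eq:atom} and \eqref{eq:lift},
\begin{equation}\label{eq:pert}
\big|\la\nabla B_\sigma(z)t,t'\ra-M(x;h,h')\big|\le Cn\tau^{-3}\eta\sqrt n\le C/n .
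\end{equation}
Below we use that $|\chi'|\le C/\tau$ and that $\chi'$ vanishes outside $[\tau,2\tau]$.

\textbf{Part (i).} For $h'=h$ the first term of each summand is zero. By \eqref{eq:low},
\[
|M(x;h,h)|\le C\sum_{c:\,x_c\le2\tau}h_c^2\le C\tau n^2Q_x(h)=\frac CnQ_x(h).
\]
In the notation of \eqref{eq:Rmon}, the points $z'+\theta(z-z')$ and $x^\theta$ satisfy \eqref{eq:lift}. Apply \eqref{eq:pert} at these points with $t=t'$ proportional to $z-z'$, and integrate over $\theta$. We obtain
\[
\la B_\sigma(z)-B_\sigma(z'),z-z'\ra\ge-\frac Cn\int_0^1Q_{x^\theta}(h)\,d\theta-\frac Cn\Big(q(h)^2+\frac{|r|^2}{\nu}\Big)\ge-\frac Cn\,\mathcal E(z,z').
\]

For the other two parts, note that a bound for a bilinear form on $\mathcal A\times\mathcal A$ extends to the unit ball. By \eqref{eq:pert}, it suffices to bound $|M(x;h,h')|$ for $x\in\Delta$ and $q(h),q(h')\le1$.

\textbf{Part (ii).} Put $\theta_c=x_{\bar c}/\tau$ if $x_c+x_{\bar c}\le2\tau$, and $\theta_c=0$ otherwise. Expanding the products gives
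\[
|M(x;h,h')|\le C\sum_c|h_c||h'_{\bar c}|+C\sum_c\theta_c|h_c||h'_c| .
\]
Along a branch, the numbers $x_{\bar c}$ are the successive decrements of the mass. So the weights $\theta_c$ sum to at most $2$. By Cauchy--Schwarz and Lemma~\ref{lem:est}(i), the second sum is at most $2$. Lemma~\ref{lem:est}(iii) bounds the first sum.

\textbf{Part (iii).} In terms of the values along the marked branch,
\[
M(x;h,h')=\sum_{j<n}\chi(x_j)h'_j\dot h_j-\sum_{j<n}\big(\chi(x_j)+x_j\chi'(x_j)\big)h_j\dot h'_j-\sum_{j<n}\chi'(x_j)(x_j-x_{j+1})h_jh'_j .
\]
The sequence $x_j$ is decreasing. The functions $\chi(a)$ and $a\chi'(a)$ have supremum and total variation at most $C$. Summation by parts and Lemma~\ref{lem:est}(ii) therefore bound the first two sums by $C$. The third sum is at most $(C/\tau)\cdot2\tau$ in absolute value.
\end{proof}

\paragraph{Step 4. The problem and its solution.} Let $\sigma_1,\sigma_2$ be disjoint sets whose union $\sigma$ is a marking. Define
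\begin{equation}\label{eq:inst}
F_i=\frac{R}{8\rho}+2B_{\sigma_i},\qquad\text{so that}\qquad F=\frac R{8\rho}+B_\sigma,\qquad F_i-F=\pm(B_{\sigma_1}-B_{\sigma_2}).
\end{equation}
For large $n$, \eqref{eq:Rmon} and Lemma~\ref{lem:B}(i) give Assumption~\ref{ass:mon} with $\mu=1/(16\rho)$. Assumption~\ref{ass:sim} holds with $\delta=C\sqrt{\ln n}$. It holds with $\delta=C$ if $\sigma_1$ is empty and $\sigma_2$ is a single branch. By \eqref{eq:norms}, $R$ is $4n^3/\nu$-Lipschitz, so $L/\mu\le n^C$.

\begin{lemma}\label{lem:decode}
Let $\sigma$ contain all nonempty prefixes of a leaf $\omega^*$. If $\|\hat z-z^*\|\le1/8$, then $\omega^*$ is the only leaf with $\hat z[\omega]>1/2$.
\end{lemma}

\begin{proof}
Let $x$ be the lift of $z^*$, and put $y=(1-\tau)e_{\omega^*}+\tau\bar y$. By \eqref{eq:VI}, \eqref{eq:Rrange} and the identity $\la B_\sigma(z^*),z^*\ra=0$,
\[
0\le\la F(z^*),Yy-z^*\ra\le\tfrac18+\la B_\sigma(z^*),Yy\ra .
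\]
By the argument that gave \eqref{eq:pert}, the last term differs by at most $C/n$ from
\[
\Lambda(y)=\sum_{c\in\sigma}\chi(x_c+x_{\bar c})(x_cy_{\bar c}-x_{\bar c}y_c).
\]
The function $\Lambda$ is linear, and $|\Lambda(e_\omega)|\le\sum_{c\preceq\omega}x_{\bar c}\le1$ for every leaf. Along the branch of $\omega^*$,
\[
\Lambda(e_{\omega^*})=-\sum_{j<n}\chi(x_j)(x_j-x_{j+1})\le-(1-x_{\omega^*})+2\tau ,
\]
because the decrements with $x_j<2\tau$ sum to at most $2\tau$. Hence $x_{\omega^*}\ge\frac78-\frac Cn$. For large $n$, \eqref{eq:lift} gives $z^*[\omega^*]\ge0.8$, and $z^*[\omega]\le0.2$ for all other leaves. By \eqref{eq:norms}, $|\hat z[\omega]-z^*[\omega]|\le1/4$ for every leaf.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}

Take $n=k^2$, and split every leaf into $k$ blocks of $k$ bits. We use the problems \eqref{eq:inst}. By Lemma~\ref{lem:decode}, it suffices to show that the server identifies $\omega^*$ with probability $o(1)$ as $k\to\infty$. The problem is random, so we may fix the random bits of the method.

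\paragraph{Part (a).} Let $\omega^*$ be a uniform leaf. Let $\sigma_1$ be empty, and let $\sigma_2$ be the set of nonempty prefixes of $\omega^*$. Then $\kappa\le C\rho\le C\ln k$, and $F_1$ does not depend on $\omega^*$.

Consider an auxiliary run in which round $\ell$ is answered with $\sigma_2$ truncated to depth $\ell k$. In this run, the queries of round $\ell$ depend only on the first $\ell-1$ blocks of $\omega^*$. For a query with lift $x$, at most $2/\tau$ vertices $v$ of depth $\ell k$ have $x_v>\tau/2$. The prefix of $\omega^*$ is one of them with probability at most $2n^32^{-k}$. If it is not, all omitted summands of $B_{\sigma_2}$ vanish by \eqref{eq:lift}, and the auxiliary answer is the true one.

Thus the true and auxiliary runs coincide for $k-1$ rounds, except with probability $k\,2^{k/2}\cdot2n^32^{-k}=o(1)$. The output of the auxiliary run is independent of the last block. It identifies $\omega^*$ with probability at most $2^{-k}$.

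\paragraph{Part (b).} We reduce from pointer jumping on a tree. The argument for that problem is standard \citep{nw,kntz}, and we give it for completeness.

For $1\le\ell\le k$ and every string $v$ of $\ell-1$ blocks, draw an independent uniform pointer $\pi(v)\in\{0,1\}^k$. Give it to node $1$ if $\ell$ is odd and to node $2$ if $\ell$ is even. The owner marks the $k$ vertices on the path from $v$ to $v\pi(v)$, excluding $v$. This defines $\sigma_1$ and $\sigma_2$. The operator $F_i$ depends only on the pointers of node $i$, and $\kappa\le C\rho\sqrt{\ln n}\le C\ln^{3/2}k$. Let $v_0$ be the root, and put $v_\ell=v_{\ell-1}\pi(v_{\ell-1})$. Lemma~\ref{lem:decode} applies with $\omega^*=v_k$.

Let the server announce its guess for $\omega^*$ in one more message. After padding, there are $k-1$ alternating messages of at most $2^{k/2}$ bits each. The sender of message $\ell$ owns $\pi(v_{\ell-1})$. We let it append this pointer to the message, so that both nodes learn $v_\ell$. Let $\Pi_\ell$ be the transcript of the first $\ell$ extended messages. Given $\Pi_\ell$, the inputs of the two nodes remain independent, because each message depends only on the earlier transcript and on one input.

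Let $\beta_\ell$ be the expected total variation distance between the law of $\pi(v_\ell)$ given $\Pi_\ell$ and the uniform law. Clearly $\beta_0=0$. Fix $\Pi_{\ell-1}$. For $b\in\{0,1\}^k$, let $\theta(b)\in[0,1]$ be the distance from uniform of the conditional law of $\pi(v_{\ell-1}b)$. These pointers belong to the receiver of message $\ell$, so that message does not change their law. Hence
\[
\beta_\ell=\E\,\theta\big(\pi(v_{\ell-1})\big)\le\beta_{\ell-1}+\E\Big[2^{-k}\sum_b\theta(b)\Big].
\]
We now use Pinsker's inequality and the superadditivity of relative entropy with respect to a product measure. They show that $\sum_b\theta(b)^2$ is at most the relative entropy of the conditional law of all pointers with respect to the uniform law. The expectation of this relative entropy is the entropy of $\Pi_{\ell-1}$, which is at most $k(2^{k/2}+k)$. By Cauchy--Schwarz,
\[
\beta_{k-1}\le k\sqrt{k(2^{k/2}+k)\,2^{-k}}=o(1).
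\]
The guess is a function of $\Pi_{k-1}$, and the last block of $\omega^*$ is $\pi(v_{k-1})$. So the guess is correct with probability at most $2^{-k}+\beta_{k-1}=o(1)$. \hfill$\square$

\subsection{Proofs of Lemma \ref{lem:step} and Theorem \ref{th:rot}}\label{app:rot}

For minimization, $D_i(\cdot,p)$ is $\mu$-strongly convex by Assumption~\ref{ass:mon}. For SPPs, apply that assumption to pairs of points that differ in one block, and use $\|(x,y)\|^2\le2\|(x,0)\|^2+2\|(0,y)\|^2$. This shows that $D_i(\cdot,p)$ is $\mu/2$-strongly convex. Its value and its gradient vanish at $p$. In both cases, therefore,
\begin{equation}\label{eq:D}
D_i(z,p)\ge\frac\mu4\|z-p\|^2,\qquad D(z,p)+D(p,z)=\la F(p)-F(z),p-z\ra ,
\end{equation}
where the identity follows from the definition of $D$. Hence every $w_i$ is nonnegative, and every $w_i$ and $\psi$ is $\mu/2$-strongly convex. The operator $F_j\circ T$ is continuous and monotone, so Line~\ref{line:sub} has a unique solution.

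\paragraph{Proof of Lemma \ref{lem:step}.} Put
\[
b=F_j(T(u))+(F-F_j)(T(v)),\qquad e=a\big(F(T(u))-b\big).
\]
For both choices of $a$ and $T$, Assumption~\ref{ass:sim} gives
\[
\|e\|_*\le a\delta\|T(u)-T(v)\|=\frac\delta\lambda\|u-v\|\le\frac\mu2\|u-v\| .
\]
Line~\ref{line:sub} says that $u$ minimizes the $\mu/2$-strongly convex function $\psi+ag+a\la b,\cdot\ra$. Also, $v$ minimizes $\psi$. So for all $z\in\Z$,
\begin{align*}
\psi^+(z)&\ge\psi(u)+\frac\mu4\|z-u\|^2+\la e,z-u\ra\\
&\ge\psi(v)+\frac\mu4\|u-v\|^2+\frac\mu4\|z-u\|^2-\frac\mu2\|u-v\|\,\|z-u\|\ \ge\ \psi(v).
\end{align*}
Thus the step is accepted. \hfill$\square$

\paragraph{Proof of Theorem \ref{th:rot}.}
\textbf{Step 1. Number of rounds.} By Lemma~\ref{lem:step}, $\lambda\le4\kappa$ throughout the run. At most $\log_2(4\kappa)$ steps are rejected in total. For SPPs, an accepted step increases $A$ by at least $1/(4\kappa)$. For minimization, it increases $\sqrt A$ by at least $a/(2\sqrt{A+a})=1/(2\sqrt\lambda)\ge1/(4\sqrt\kappa)$. An epoch therefore has $\mathcal O(\kappa)$ or $\mathcal O(\sqrt\kappa)$ accepted steps, respectively.

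\textbf{Step 2. One epoch.} Let $j$ be the leader. Let $a_t,u_t,p_t$, for $1\le t\le N$, belong to the accepted steps, and put $A_t=a_1+\dots+a_t$. The minimum of $\psi$ is nonnegative at the start and never decreases. Evaluating the final $\psi$ at $z^*$ gives
\begin{equation}\label{eq:Sigma}
\Sigma:=\sum_ta_t\big[\la F(p_t),u_t-z^*\ra+g(u_t)-g(z^*)\big]\le w_j(z^*).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\Sigma\ge\sum_ta_tD(z^*,p_t).
\end{equation}
For SPPs we have $p_t=u_t$. By \eqref{eq:VI}, each bracket in \eqref{eq:Sigma} is at least $\la F(p_t)-F(z^*),p_t-z^*\ra$. By \eqref{eq:D}, this is at least $D(z^*,p_t)$.

For minimization we have $a_t(u_t-z^*)=A_{t-1}(p_t-p_{t-1})+a_t(p_t-z^*)$. Convexity of $f$ gives
\[
a_t\la\nabla f(p_t),u_t-z^*\ra\ge A_{t-1}\big(f(p_t)-f(p_{t-1})\big)+a_t\big(f(p_t)-f(z^*)+D(z^*,p_t)\big).
\]
Also $A_Np_N=\sum_ta_tu_t$, so $\sum_ta_tg(u_t)\ge A_Ng(p_N)$. Summing over $t$, we obtain
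\[
\Sigma\ge A_N\big[(f+g)(p_N)-(f+g)(z^*)\big]+\sum_ta_tD(z^*,p_t).
\]
The bracket is nonnegative, which proves \eqref{eq:claim}.

\textbf{Step 3. Contraction.} Let $W_s$ be the value of $\frac1m\sum_iw_i(z^*)$ after epoch $s$, so that $W_0=D(z^*,z^0)$. By \eqref{eq:Sigma}, \eqref{eq:claim} and $A_N\ge2$,
\[
W_s=\frac1{A_N}\sum_ta_tD(z^*,p_t)\le\frac12w_j(z^*),
\]
where $w_j$ is taken at the start of the epoch. The leader is uniform and independent of the past, so $\E W_s\le\frac12\E W_{s-1}$. Finally, \eqref{eq:D} and Jensen's inequality give $W_S\ge\frac\mu4\|z^S-z^*\|^2$. \hfill$\square$

\end{document}
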